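# Limits of Variance Reduction for Inadmissible Kernel Regression Estimators

Claude

*Autonomous unpublished manuscript*

A linear estimator with an asymmetric matrix can be improved by Cohen's symmetrization, and often further by deleting negative eigenvalues. We ask how much of the variance of the Nadaraya–Watson estimator these steps can remove, assuming uncorrelated errors of equal variance and unweighted quadratic loss at the design points. For the rectangular kernel, symmetrization removes less than 50% on every design in every dimension, and this bound is sharp already on the line. For continuous radial kernels decreasing to zero, no bound below 100% holds in all dimensions. We then take many independent, identically distributed, bounded covariates, a product kernel with fixed bandwidth, and an exponentially large sample. If the one-dimensional smoothing operator is not self-adjoint, the gains after one and two steps tend to 50% and 75% when an explicit index is negative, and to 0% and 100% when it is positive. Both cases occur, and the rectangular kernel always falls in the first.

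KEY WORDS: Admissibility; Kernel estimators; Symmetrization; Trace norm.

## 1. INTRODUCTION

Let $Y=(y_1,\dots,y_n)'$ have mean $\theta$ and covariance matrix $\sigma^2I$. Under the loss $\|\hat\theta-\theta\|^2$, a linear estimator $MY$ has risk

$$R(M,\theta)=\sigma^2\|M\|^2+\|(I-M)\theta\|^2,\qquad \|M\|^2=\operatorname{tr}(M'M).$$

The two terms are its variance and its squared bias. Cohen (1966) showed that if $M$ is asymmetric, then

$$G=I-\{(I-M)'(I-M)\}^{1/2}\tag{1}$$

has the same squared bias and a smaller variance. Setting the negative eigenvalues of $G$ to zero gives a matrix $G_+$ that is at least as good. The relative gains in variance after one and two steps are

$$\Gamma_1(M)=1-\frac{\|G\|^2}{\|M\|^2},\qquad \Gamma_2(M)=1-\frac{\|G_+\|^2}{\|M\|^2}.$$

No linear estimator that dominates $MY$ gains more than $\Gamma_2$.

In nonparametric regression $\theta_i=m(x_i)$ for an unknown function $m$. Zhao (1999) extended Cohen's construction and applied it to the usual kernel estimators. For equally spaced points on a line, where the matrices are nearly symmetric, she found limiting variance gains of 6.7% for the rectangular kernel and .7% for the Epanechnikov kernel. For irregular designs she gave numerical examples, and remarked that a general numerical statement did not seem feasible.

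Later work has studied other symmetrizations, including averaging with the transpose (Linton 2001; see also Linton and Jacho-Chávez 2010) and Sinkhorn balancing (Milanfar 2013; Chan, Zickler, and Lu 2017). These alter the bias. Cheng, Peng, and Wu (2007) reduced the variance of local linear regression while keeping its asymptotic bias at smooth functions. We know of no earlier result on how large the gain from (1) can be over all designs.

This article answers that question for the rectangular kernel: $\Gamma_1<1/2$ always, and the constant is best possible. The bound depends on the weights being equal within each window. For the radial normal or Epanechnikov kernel, $\Gamma_1$ can be arbitrarily close to 1 when the dimension is unrestricted.

Section 2 collects some facts about general linear estimators. Section 3 contains the bounds for arbitrary designs. Section 4 shows that the extreme value $1/2$ also arises in ordinary designs with many covariates. For example, take a large enough uniform sample from $[0,1]^p$ and the rectangular kernel with a fixed bandwidth $h<1$. Then $\Gamma_1\to1/2$ and $\Gamma_2\to3/4$ as $p\to\infty$. Section 5 gives an example with moderate $n$.

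## 2. VARIANCE REDUCTION IN MULTIVARIATE MEAN PROBLEMS

Write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values and $\langle A,B\rangle=\operatorname{tr}(A'B)$. We use the inequality of Mirsky (1960),

$$\sum_j\{s_j(A)-s_j(B)\}^2\le\|A-B\|^2,\tag{2}$$

which extends by approximation to Hilbert–Schmidt operators. The next lemma is elementary. Part (c) rests on the standard variational formula for the trace norm (see, e.g., Recht, Fazel, and Parrilo 2010).

**Lemma 1.** Let $M$ be a square matrix, $L=I-M$, and $s_j=s_j(L)$.

(a) We have $\|G\|^2=\sum(1-s_j)^2$ and $\|G_+\|^2=\sum(1-s_j)_+^2$. Both $\|G\|$ and $\|G_+\|$ are 1-Lipschitz functions of $M$.

(b) Among linear estimators whose squared bias nowhere exceeds that of $MY$, the estimator $G_+Y$ has the smallest variance.

(c) If $L=(I-Z)(I-\Phi)$, then $\|M\|^2-\|G\|^2\le\|\Phi-Z'\|^2$.

*Proof.* The eigenvalues of $G$ are $1-s_j$, so (a) follows from (2).

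The matrix $G_+$ satisfies the bias condition in (b), because $(I-G_+)^2\preceq(I-G)^2=L'L$. If $F$ satisfies it, then $s_j(I-F)\le s_j$, and (2) gives

$$\|F\|^2\ge\sum\{1-s_j(I-F)\}^2\ge\sum(1-s_j)_+^2.$$

For (c), expanding the squares gives

$$\|M\|^2-\|G\|^2=2\sum s_j-2\operatorname{tr}L.\tag{3}$$

For a suitable orthogonal $U$, we have $2\sum s_j=2\operatorname{tr}(U'L)\le\|I-Z\|^2+\|I-\Phi\|^2$. Subtracting $2\operatorname{tr}L=2\langle I-Z',I-\Phi\rangle$ leaves $\|\Phi-Z'\|^2$. ∎

*Remark 1.* Every linear estimator that dominates $MY$ satisfies the bias condition in (b), as one sees by scaling $\theta$. The gains are unchanged by orthogonal changes of basis and by adjoining a zero block to $M$. By (a), along any sequence of matrices,

$$\|M-N\|=o(\|N\|)\quad\Longrightarrow\quad\Gamma_i(M)-\Gamma_i(N)\to0,\qquad i=1,2.\tag{4}$$

## 3. BOUNDS FOR ARBITRARY DESIGNS IN NONPARAMETRIC REGRESSION

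Given design points $x_1,\dots,x_n$, not necessarily distinct, and a symmetric weight function $w\ge0$, the Nadaraya–Watson matrix is

$$M_{ij}=\frac{w(x_i,x_j)}{\sum_lw(x_i,x_l)}.\tag{5}$$

Call $M$ a *local average* if each $a_{ij}=w(x_i,x_j)$ is 0 or 1 and $a_{ii}=1$. This covers averaging over balls of a fixed radius in any metric space. By the rectangular kernel in $\mathbb R^p$ we mean $w(x,y)=1\{\|x-y\|_\infty\le h\}$. For a local average put

$$\mathcal N_i=\{j:a_{ij}=1\},\qquad d_i=|\mathcal N_i|,\qquad g_i=1/d_i.$$

Then $M_{ij}=a_{ij}g_i$ and $\|M\|^2=\operatorname{tr}M=\sum g_i$.

**Theorem 1.** Every local average satisfies $\Gamma_1(M)<1/2$. Consequently $R(G,\theta)>\frac12R(M,\theta)$ for all $\theta$ and all $\sigma>0$. For the rectangular kernel on the line, there is a sequence of designs along which $\Gamma_1\to1/2$ and $\Gamma_2\to3/4$.

By (3), the first assertion is a sharp trace norm inequality for the random walk on an arbitrary graph with a loop at each vertex:

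$$\sum_js_j(I-M)<n-\frac34\sum_i\frac1{d_i}.$$

The proof applies Lemma 1(c) to a particular factorization. Define

$$B_{ij}=a_{ij}g_i\min(1,g_i/g_j),\qquad Z=B/2,\qquad C=M-Z,\qquad\Phi=(I-Z)^{-1}C.$$

The matrix $B$ records the accepted moves of the Hastings (1970) chain with proposal $M$ and target proportional to $d_i^2$. It damps moves toward points with few neighbors.

The matrices $Z$ and $C$ are nonnegative, and the row sums of $Z$ are at most $1/2$. Hence $\Phi$ is well defined and nonnegative, and $I-M=(I-Z)(I-\Phi)$. Since $M\mathbf 1=\mathbf 1$, the rows of $\Phi$ sum to 1. We need the following bound on its entries.

**Lemma 2.** Let $\kappa(r)=1+\frac12r(1-r)_+$ for $r>0$. Then

$$\Phi_{kj}\le g_k\,\kappa(g_k/g_j)\le\tfrac98g_k\qquad\text{for all }k,j.$$

*Proof.* Let $\bar B=\sum_{m\ge1}2^{-m}B^m$, so that $\Phi=C+\bar BC$. For $c\ge0$, let $g\vee c$ be the vector with entries $\max(g_l,c)$. Since $B_{il}\max(g_l,c)\le a_{il}g_i\max(g_i,c)$, we have, entrywise,

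$$B(g\vee c)\le g\vee c,\qquad\text{and hence}\qquad\bar B(g\vee c)\le g\vee c.\tag{6}$$

Also

$$C_{lj}=a_{lj}g_l\{1-\tfrac12\min(1,g_l/g_j)\}\le\tfrac12\max(g_l,g_j).\tag{7}$$

Taking $c=g_j$ in (6) gives $\Phi_{kj}\le\max(g_k,g_j)$. This settles the case $g_k\ge g_j$.

Now let $r=g_k/g_j<1$. Each column of $B$ is at most $g$, so (6) with $c=0$ gives $\bar B_{kl}\le g_k$. The matrix with entries $d_k^2B_{kl}=a_{kl}\min(d_k,d_l)$ is symmetric, and therefore so is the matrix with entries $d_k^2\bar B_{kl}$. Thus also

$$\bar B_{kl}=(g_k/g_l)^2\bar B_{lk}\le g_k^2/g_l.$$

With $u=\min(g_k,g_l)$, these two bounds say that $\bar B_{kl}g_l\le g_ku$. By the equality in (7),

$$\bar B_{kl}C_{lj}\le a_{lj}\,g_k\,u\Big(1-\frac{u}{2g_j}\Big)\le a_{lj}\,g_k^2\Big(1-\frac r2\Big),$$

because the middle expression increases with $u$ on $[0,g_j]$. Summing over $l$ gives $(\bar BC)_{kj}\le g_kr(1-r/2)$. Since $C_{kj}\le g_k(1-r/2)$, we obtain $\Phi_{kj}\le g_k(1+r)(1-r/2)=g_k\kappa(r)$. ∎

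*Proof of Theorem 1.* Put $H=C-Z'$ and $\Psi=Z\Phi$, so that $\Phi-Z'=H+\Psi$. By Lemma 1(c), the bound $\Gamma_1<1/2$ will follow from

$$2\langle H,\Psi\rangle+\|\Psi\|^2<\tfrac12\|M\|^2-\|H\|^2.\tag{8}$$

Write $r_{ij}=\min(1,g_j/g_i)$.

1\. We first evaluate the right side of (8). The entry $H_{ij}$ vanishes unless $a_{ij}=1$. If $a_{ij}=1$ and $r=g_j/g_i\le1$, then

$$H_{ij}=\tfrac12g_i(1-r^2),\qquad H_{ji}=-\tfrac12g_i(1-r)^2.\tag{9}$$

Let $\beta(r)=2r-2r^2+2r^3-r^4$, so that $\beta(1)=1$. From (9),

$$\tfrac12(M_{ij}^2+M_{ji}^2)-H_{ij}^2-H_{ji}^2=\tfrac12g_i^2\,r(2-r)(1+r^2)=\tfrac12\{g_i^2\beta(r_{ij})+g_j^2\beta(r_{ji})\}.$$

Summing over ordered pairs of neighbors and dividing by 2 gives

$$\tfrac12\|M\|^2-\|H\|^2=\frac12\sum_ig_i^2\sum_{j\in\mathcal N_i}\beta(r_{ij})=\frac14\sum_ig_i^3\sum_{j,k\in\mathcal N_i}\{\beta(r_{ij})+\beta(r_{ik})\}.\tag{10}$$

2\. Next we bound the left side. For $j,k\in\mathcal N_i$,

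$$H_{ij}\le\tfrac12g_i(1-r_{ij}^2),\qquad Z_{ik}\le\tfrac12g_i,\qquad Z_{ik}g_k=\tfrac12g_i^2r_{ik}.$$

If $r_{ij}<1$, then $\kappa(g_k/g_j)=\kappa(r_{ik}/r_{ij})$. Since $\Psi_{ij}=\sum_kZ_{ik}\Phi_{kj}\ge0$, Lemma 2 gives

$$2\langle H,\Psi\rangle\le\frac12\sum_ig_i^3\sum_{j,k\in\mathcal N_i}(1-r_{ij}^2)\,r_{ik}\,\kappa(r_{ik}/r_{ij}).\tag{11}$$

The rows of $\Phi$ are probability vectors. By Lemma 2, the inner product of rows $j$ and $k$ is therefore at most $\frac98\min(g_j,g_k)$. Hence

$$\|\Psi\|^2\le\frac98\sum_{i,j,k}Z_{ij}Z_{ik}\min(g_j,g_k)\le\frac14\sum_ig_i^3\sum_{j,k\in\mathcal N_i}\frac98\min(r_{ij},r_{ik}).\tag{12}$$

3\. Symmetrize (11) in $j$ and $k$, and compare (10)–(12) term by term. It suffices to show that for $0<x\le y\le1$,

$$\beta(x)+\beta(y)>(1-x^2)y+(1-y^2)x\,\kappa(x/y)+\tfrac98x.\tag{13}$$

Write $\beta(x)=x+xu(x)$, where $u(x)=(1-x)(1-x+x^2)\ge0$, and put $\omega=(x/y)(1-x/y)$. The difference between the two sides of (13), divided by $x$, is

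$$u(x)+\frac yxu(y)+xy+y^2-\frac12(1-y^2)\omega-\frac98.$$

Now $y/x\ge1+\omega$ and $xy=x^2+y^2\omega$. So this expression is at least

$$\ell(x)+\ell(y)+\omega\{\ell(y)-\tfrac12\}-\tfrac98,\qquad\text{where }\ell(x)=u(x)+x^2=x+(1-x)^3.$$

On $[0,1]$ we have $\ell\ge1-2/\sqrt{27}>3/5$. Since $6/5>9/8$, this proves (13) and hence (8). The risk bound follows because $G$ and $M$ have the same squared bias.

4\. For sharpness, let $q$ be a large integer. Place $q^a$ observations at $x=a$ for $a=1,\dots,q^2$, and take $h=3/2$. (Small perturbations make the points distinct without changing $M$.)

The matrix $M$ annihilates contrasts within clusters. In the orthonormal basis of normalized cluster indicators, it acts by a tridiagonal matrix $\tilde M$ with entries $q^{(a+b)/2}/d_a$, where $d_a$ is the number of observations in the window at $a$. In every row but the last, the superdiagonal entry is $q^{-1/2}+O(q^{-1})$ and the other entries are $O(q^{-1})$. The last row is bounded. If $P$ is the cyclic shift of order $q^2$, it follows that

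$$\|\tilde M-q^{-1/2}P\|^2=O(1),\qquad\|q^{-1/2}P\|^2=q.$$

The singular values of $I-q^{-1/2}P$ are

$$|1-q^{-1/2}e^{i\phi}|=1-q^{-1/2}\cos\phi+O(q^{-1}),$$

where $\phi$ runs over $q^2$ equally spaced angles. The averages of $\cos^2\phi$ and $(\cos\phi)_+^2$ tend to $1/2$ and $1/4$. Lemma 1(a) and (4) now give $\Gamma_1\to1/2$ and $\Gamma_2\to3/4$. ∎

Zhao (1999, Theorem 1) introduced the family $G_\gamma=I-\gamma(I-G)$, $0\le\gamma\le1$. It spends part of the variance gain to multiply the squared bias by $\gamma^2$. Theorem 1 limits this reduction too.

**Corollary 1.** Let $M\ne I$ be a local average, and put $v=\|M\|^2$. If $0\le\gamma\le1$ and $\|G_\gamma\|^2\le v$, then

$$1-\gamma^2\le\{2v/(n-v)\}^{1/2}.$$

The constant 2 cannot be lowered.

*Proof.* We have $\|L\|^2=\operatorname{tr}L=n-v$. Using (3),

$$\|G_\gamma\|^2=v+(n-v)(1-\gamma)^2-\gamma\Gamma_1v.$$

Thus $(1-\gamma)^2\le v/\{2(n-v)\}$, and $1-\gamma^2\le2(1-\gamma)$ gives the bound. For the designs in step 4, $v/n\to0$ and $\Gamma_1\to1/2$. At the smallest permitted $\gamma$, the ratio of the two sides then tends to 1. ∎

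After the second step, a positive share of the variance must still remain, but in the worst case that share decays exponentially with the dimension.

**Theorem 2.** For the rectangular kernel in $\mathbb R^p$,

$$\frac1{26\cdot3^p}\le\inf\{1-\Gamma_2(M)\}\le\frac6{2^{p/2}},$$

where the infimum is over all sample sizes, designs, and bandwidths.

*Proof.* The lower bound uses a coloring argument in the spirit of Ando and Lin (2015).

1\. Let $W=I-LL'=M+M'-MM'$, with positive and negative parts $W_+$ and $W_-$. Its eigenvalues are $1-s_j^2\le2(1-s_j)$, so $\|W_+\|\le2\|G_+\|$. If $a_{ij}=1$, then

$$W_{ij}=g_i+g_j-g_ig_j|\mathcal N_i\cap\mathcal N_j|\ge g_i,$$

so $\|W\|\ge\|M\|$. If $\|x_i-x_j\|_\infty>2h$, then $W_{ij}=0$.

2\. Partition $\mathbb R^p$ into a grid of half-open cubes of side $h$. Color them with $\chi=3^p$ colors according to their indices modulo 3. Let $\mathcal P$ delete all matrix entries that join points of different colors. Then $\mathcal PW$ is the direct sum of the blocks of $W$ belonging to single cubes.

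Each such block has the form $g\mathbf 1'+\mathbf 1g'$ minus a positive semidefinite matrix, so it has at most one positive eigenvalue. Its trace is positive, so its norm is at most $\sqrt2$ times that eigenvalue. Since $W\preceq W_+$, that eigenvalue is at most the norm of the same block of $W_+$. Hence

$$\|\mathcal PW\|\le\sqrt2\,\|W_+\|,\qquad\|\mathcal PW_-\|\le(1+\sqrt2)\|W_+\|.$$

The Cauchy–Schwarz inequality gives $W_-\preceq\chi\,\mathcal PW_-$, and so $\|W_-\|^2\le\chi\langle W_-,\mathcal PW_-\rangle=\chi\|\mathcal PW_-\|^2$. Therefore

$$\|M\|^2\le\|W\|^2\le(1+6\chi)\|W_+\|^2\le26\chi\|G_+\|^2.$$

3\. For the upper bound, take $h=1$. Place one observation at each of the $k=2^p$ vertices of $[-1,1]^p$, and $b=\lfloor\sqrt k\rfloor$ observations at the origin. Then $M$ multiplies contrasts among the vertices by $1/(b+1)$, annihilates contrasts at the origin, and preserves the remaining two-dimensional space. Thus $\|G_+\|^2\le2+k/(b+1)^2\le3$, whereas $\|M\|^2\ge k/(b+1)\ge\sqrt k/2$. ∎

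*Remark 2.* We have not determined the exact supremum of $\Gamma_2$ in a fixed dimension. On the line it is at least $3/4$ and less than 1.

The next result shows that Theorem 1 needs its assumption of zero–one weights.

**Theorem 3.** Let $K$ be continuous and nonincreasing on $[0,\infty)$, with $K(0)=1$ and limit 0 at infinity. Let $w(x,y)=K(\|x-y\|_2)$. The supremum of $\Gamma_1(M)$ over all designs in all dimensions is 1.

*Proof.* Fix $m$ and $0<\epsilon<1$, and choose $0<\delta_1<\dots<\delta_m$ with $K(\delta_a)=\epsilon^a$. We take $m$ groups of $q$ points, such that distinct points from groups $a$ and $b$ are at distance $\delta_{\max(a,b)}$.

To see that such points exist, let $\mathbf 1_c$ be the indicator vector of the first $c$ groups, and let $\Delta$ be diagonal with entry $\delta_a^2$ on group $a$. The matrix

$$\frac12\Big\{\Delta+\sum_{c<m}(\delta_{c+1}^2-\delta_c^2)\mathbf 1_c\mathbf 1_c'\Big\}$$

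is positive definite, and points with this Gram matrix have the required distances.

Let $P_\epsilon$ be the $m\times m$ matrix $(\epsilon^{\max(a,b)})$ with its rows normalized to sum to 1. As $q\to\infty$, we have $\|M-P_\epsilon\otimes q^{-1}\mathbf 1\mathbf 1'\|=O(q^{-1/2})$. As $\epsilon\to0$, $P_\epsilon$ tends to the matrix $P_0$ whose row $a$ averages the first $a$ coordinates.

The rows of $I-P_0$ are orthogonal, with squared lengths $1-1/a$. This is a familiar property of the Cesàro matrix (Brown, Halmos, and Shields 1965). Hence

$$1-\Gamma_1(P_0)=\frac{\sum_{a\le m}\big(1-\sqrt{1-1/a}\,\big)^2}{\sum_{a\le m}1/a}\le\frac{2}{\sum_{a\le m}1/a}.$$

Apply (4) and let $m\to\infty$. ∎

## 4. ASYMPTOTIC COMPARISONS WITH MANY COVARIATES

This section finds the limiting gains when the covariates are independent and numerous.

Let $\mu$ be a distribution on the line with compact support. Let $K$ be even and measurable, with $0\le K\le1$, and bounded away from zero near the origin. Fix $h>0$ and put

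$$w(x,y)=K\Big(\frac{x-y}h\Big),\qquad f(x)=\int w(x,y)\,d\mu(y),\qquad t(x,y)=\frac{w(x,y)}{f(x)}.$$

By compactness, the infimum $c$ of $f$ on the support of $\mu$ is positive. Let $T$ be the integral operator on $L^2(\mu)$ with kernel $t$. It is Hilbert–Schmidt, and $T1=1$. We assume that

$$T\text{ is not self-adjoint.}\tag{14}$$

Equivalently, the pairs with $w(x,y)>0$ and $f(x)\ne f(y)$ have positive $\mu\times\mu$ measure. A boundary effect is enough: (14) holds for the uniform distribution on $[0,1]$ and the rectangular kernel with $h<1$.

If $\tau_j$ are the nonzero singular values of $T$, define the index

$$\eta=\sum_j\tau_j^2\log\tau_j\in[-\infty,\infty).$$

**Theorem 4.** Under these assumptions, let $x_1,\dots,x_n$ be independent with distribution $\mu^p$. Let $M$ be the matrix (5) for the product weight $\prod_{l=1}^pw(x^{(l)},y^{(l)})$. Suppose that $p\to\infty$ and $nc^{4p}\to\infty$. Then, in probability,

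$$(\Gamma_1,\Gamma_2)\to\begin{cases}(1/2,\ 3/4)&\text{if }\eta<0,\\ (0,\ 1)&\text{if }\eta>0.\end{cases}$$

*Proof.* Let $T_p$ be the $p$th tensor power of $T$. Its kernel $t_p$ is bounded by $\Lambda=c^{-p}$, and $\Lambda^4/n\to0$. Put $v_p=\|T_p\|^2\ge1$ and $\tilde M_{ij}=t_p(x_i,x_j)/n$.

1\. The matrix $M$ is $\tilde M$ with its rows normalized. Given $x_i$, the variables $t_p(x_i,x_j)$, $j\ne i$, are independent, lie in $[0,\Lambda]$, and have mean 1. Eventually $n/\Lambda^2\ge\sqrt n$, so Hoeffding's inequality and a union bound show that the row sums of $\tilde M$ tend to 1 uniformly in probability. Hence $\|M-\tilde M\|=o_P(\|\tilde M\|)$.

Moreover, $\|\tilde M\|^2$ has mean $v_p+O(\Lambda^2/n)$ and variance $O(\Lambda^4/n)$. Thus $\|\tilde M\|^2=v_p+o_P(1)$.

2\. We show that nearly all of $\|\tilde M\|^2$ lies in one off-diagonal block. Let $\pi$ be the distribution with density $t^2/\|T\|^2$ with respect to $\mu\times\mu$. By the symmetry of $w$ and by (14),

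$$\int\log\frac{f(y)}{f(x)}\,d\pi=\frac1{2\|T\|^2}\iint w(x,y)^2\Big\{\frac1{f(x)^2}-\frac1{f(y)^2}\Big\}\log\frac{f(y)}{f(x)}\,d\mu\,d\mu>0.$$

Choose $\xi$ strictly between the $\pi$-means of $\log f(x)$ and $\log f(y)$, and let

$$S=\Big\{x:\ p^{-1}\sum_l\log f(x^{(l)})<\xi\Big\}.$$

The law of large numbers gives $\pi^p(S\times S^c)\to1$. Let $N$ agree with $\tilde M$ at the entries with $x_i\in S$ and $x_j\notin S$, and vanish elsewhere. Then

$$E\|\tilde M-N\|^2\le v_p\{1-\pi^p(S\times S^c)\}+\Lambda^2/n=o(v_p).$$

By (4), it suffices to find the limits of $\Gamma_1(N)$ and $\Gamma_2(N)$.

3\. Take a singular value decomposition of the nonzero block of $N$. It shows that $I-N$ is orthogonally similar to a direct sum of an identity matrix and blocks

$$\begin{pmatrix}1&-s\\0&1\end{pmatrix},$$

one for each nonzero singular value $s$ of $N$. Such a block has singular values $(\sqrt{4+s^2}\pm s)/2$. By Lemma 1(a),

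$$\Gamma_1(N)=\sum_s\frac{s^2}{\|N\|^2}\,\frac2{2+\sqrt{4+s^2}},\qquad1-\Gamma_2(N)=\sum_s\frac{s^2}{\|N\|^2}\,\frac4{\big(2+s+\sqrt{4+s^2}\,\big)^2}.\tag{15}$$

The two functions being averaged are bounded. They tend to $1/2$ and $1/4$ as $s\to0$, and both tend to 0 as $s\to\infty$.

4\. It remains to locate the singular values. For $\delta>0$ put $Q_\delta(A)=\sum_j\min\{s_j(A),\delta\}^2$.

Draw a singular value of $T_p$ with probability proportional to its square. Its logarithm is a sum of $p$ independent, identically distributed variables that are bounded above and have mean $\eta/\|T\|^2$. By the law of large numbers, for every $\delta>0$,

$$Q_\delta(T_p)/v_p\to1\ \text{ if }\eta<0,\qquad Q_\delta(T_p)/v_p\to0\ \text{ if }\eta>0.\tag{16}$$

We transfer (16) to $\tilde M$ by a standard comparison with an empirical covariance operator (see, e.g., Rosasco, Belkin, and De Vito 2010). Let $u_i=t_p(x_i,\cdot)\in L^2(\mu^p)$. The operator $n^{-1}\sum u_i\otimes u_i$ has mean $T_p^*T_p$, and its expected squared distance from that mean is at most $\Lambda^4/n$. Its nonzero eigenvalues are those of the matrix $V=(\langle u_i,u_j\rangle/n)$.

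Conditioning on $x_i$ and $x_j$ shows that $(\tilde M\tilde M')_{ij}=n^{-2}\sum_lu_i(x_l)u_j(x_l)$ differs from $V_{ij}$ by an error with second moment $O(\Lambda^4/n^3)$. Two applications of (2) now give

$$\sum_j\{s_j(\tilde M)^2-s_j(T_p)^2\}^2=O_P(\Lambda^4/n)=o_P(1).$$

We have $Q_\delta(A)=\|A\|^2-\sum_j\{s_j(A)^2-\delta^2\}_+$, and the last sum has at most $\|A\|^2/\delta^2$ nonzero terms. Step 1 and the Cauchy–Schwarz inequality therefore give $Q_\delta(\tilde M)=Q_\delta(T_p)+o_P(v_p)$. By (2), $Q_\delta^{1/2}$ is 1-Lipschitz. So, by step 2, the limits in (16) also hold in probability for $Q_\delta(N)/\|N\|^2$.

If $\eta<0$, the total weight in (15) on $s>2\delta$ thus tends to 0 for every $\delta$. If $\eta>0$, the total weight on $s\le\delta$ tends to 0 for every $\delta$. The stated limits follow. ∎

The sign of $\eta$ can be determined in several cases.

**Theorem 5.**

(a) For the rectangular kernel, $\eta<0$ for every compactly supported $\mu$ and every $h$ satisfying (14).

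(b) Suppose that $K$ is integrable, and that $\mu$ is supported on a compact interval on which it has a continuous positive density. Then $\eta<0$ for all sufficiently small $h$.

(c) Suppose that $0<K(1/h)<K(0)$ and that $\mu$ is Bernoulli with success probability $\epsilon$. Then (14) holds and $\eta>0$ for all sufficiently small $\epsilon>0$.

*Proof.* Since $\log z\le z-1$,

$$2\eta\le\sum\tau_j^4-\sum\tau_j^2=\|TT^*\|^2-\|T\|^2,\tag{17}$$

with strict inequality unless every $\tau_j$ equals 1.

1\. For (a), let $e(x,y)$ be the $\mu$-measure of the intersection of the windows at $x$ and $y$. Let $\lambda$ be $\mu^3$ restricted to the triples $(x,y,z)$ with $|x-z|\le h$ and $|y-z|\le h$. Then

$$\|TT^*\|^2=\int\frac{e(x,y)}{f(x)^2f(y)^2}\,d\lambda,\qquad\|T\|^2=\int\frac{d\lambda}{f(x)^2f(z)}.$$

On the region $|x-y|\le h$, the measure $\lambda$ is symmetric in all three variables, and $e(x,y)\le f(y)$. So over this region the first integral is at most the second.

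On the region $|x-y|>h$, the point $z$ lies between $x$ and $y$, and its window is covered by theirs. Hence $f(z)\le f(x)+f(y)-e$. Because $\{f(x)-e\}\{f(y)-e\}\ge0$, this gives $ef(z)\le f(x)f(y)$. The first integrand is then at most

$$\frac1{f(x)f(y)f(z)}\le\frac1{2f(z)}\Big\{\frac1{f(x)^2}+\frac1{f(y)^2}\Big\}.$$

By symmetry in $x$ and $y$, the comparison holds over this region too. Thus $\|TT^*\|\le\|T\|$.

If every $\tau_j$ were 1, then $T$ would be a contraction with $T1=1$, and so $T^*1=1$. This would give

$$0=\int(T\log f-\log f)\,d\mu=\frac12\iint w(x,y)\Big\{\frac1{f(x)}-\frac1{f(y)}\Big\}\log\frac{f(y)}{f(x)}\,d\mu\,d\mu,$$

contrary to (14). So (17) is strict, and $\eta<0$.

2\. For (b), rescale $K$ to have integral 1, which does not change $T$. As $h\to0$, the function $f/h$ stays bounded away from zero on the interval and converges to the density locally uniformly in its interior. If the interval has length $a$, dominated convergence gives

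$$h\|T\|^2\to a\int K^2,\qquad h\|TT^*\|^2\to a\int(K*K)^2.$$

The second limit is smaller, by Plancherel's theorem, because $|\hat K|<1$ away from the origin. Now apply (17).

3\. For (c), rescale so that $K(0)=1$, and put $\rho=K(1/h)$. Then $f(0)=1-\epsilon+\epsilon\rho$ and $f(1)=(1-\epsilon)\rho+\epsilon$, so (14) holds when $\epsilon<1/2$. Direct calculation gives

$$\tau_1^2+\tau_2^2=1+\epsilon(1-\rho)^2+O(\epsilon^2),\qquad\tau_1\tau_2=\frac{\epsilon(1-\epsilon)(1-\rho^2)}{f(0)f(1)}.$$

Since $\tau_1\ge1$, we have $\tau_2=O(\epsilon)$. Hence $\eta=\frac12\epsilon(1-\rho)^2+O\{\epsilon^2\log(1/\epsilon)\}$, which is positive for small $\epsilon$. ∎

*Remarks.* By part (a), the bound of Theorem 1 is attained in the limit for every distribution $\mu$ covered by Theorem 4. By part (c), with many sparse binary covariates and the normal kernel, a dominating linear estimator can remove almost all of the variance, although symmetrization alone removes almost none.

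The values $1/2$ and $3/4$ have a simple interpretation. When the singular values of $M$ are small, $G$ is close to $(M+M')/2$. The same approximation underlies the semicircle law of van Belle and Klimovsky (2026) for walks on directed random graphs. If $M$ is a single off-diagonal block, its symmetric part has half the squared norm and a spectrum symmetric about zero, so deleting the negative eigenvalues halves it again.

Theorem 4 concerns the variance at a fixed bandwidth. The relative gain in total risk can be much smaller for regression functions at which the bias dominates.

## 5. AN EXAMPLE FOR MODERATE *n*

The designs in step 4 of Theorem 1 and in Theorem 4 are very large. Substantial gains also occur in much smaller samples.

Consider an experiment that varies $p\ge2$ factors one at a time. On each coordinate axis of $\mathbb R^p$, take $b$ observations at level $1/2$ and one at level $3/2$, so that $n=p(b+1)$. Use the rectangular kernel with $h=1$. The inner points are all neighbors of one another, and each outer point is averaged with the inner points on its own axis.

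Put $\alpha=1/(b+1)$ and $\zeta=1/(pb+1)$. Apart from a zero block, $M$ is orthogonally similar to a direct sum of $p$ matrices

$$\begin{pmatrix}\alpha&\alpha\sqrt b\\ \zeta\sqrt b&z\end{pmatrix},$$

with $z=1-\zeta$ in one of them and $z=0$ in the others. Lemma 1(a) then gives the gains, shown here to the nearest percentage point.

| $p$ | $b$ | $n$ | $\Gamma_1$ | $\Gamma_2$ |
|---|---|---|---|---|
| 20 | 3 | 80 | 33% | 41% |
| 50 | 5 | 300 | 39% | 50% |
| 500 | 19 | 10,000 | 47% | 63% |

Most of the variance here comes from the outer points, which put heavy weight on inner points that put almost none on them. This is the off-diagonal block structure found in step 2 of the proof of Theorem 4.
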